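# The Lowest Self-Enforcing Bitcoin Fee in Heavy Traffic: A Cramér–Lundberg Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A widely used fee estimator shapes the mempool that it tries to predict. We ask how low Bitcoin fees can be when everyone follows one estimator and no user gains by overwriting the quoted fee. We work in the stationary Cramér–Lundberg model of the mempool at load $1-\varepsilon$. Fees are fixed on submission, and delay costs are linear, heterogeneous and bounded away from zero and infinity. We prove that, as $\varepsilon\to0$, the lowest mean fee is asymptotic to $\theta_*\varepsilon^{-1}\log(1/\varepsilon)$, where $\theta_*$ is the harmonic mean of the delay costs. In the classical equilibrium of uninformed users, the mean fee is of order $\varepsilon^{-2}$. Our lower bound holds in every stationary equilibrium, whatever users know about the mempool. It is attained asymptotically by an explicit randomised estimator that knows the delay costs, provided that users see only their own delay cost and quote. An estimator that does not know individual delay costs attains the same order.

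## 1 Introduction

Someone who sends a Bitcoin payment is usually shown a fee by a wallet, and may accept or overwrite it. The quote comes from a *fee estimator*, which weighs the fee against the *confirmation time*: the time that the transaction will spend in the mempool before a miner puts it in a block.

Gündlach, Stoepker, Kapodistria and Resing (2024) base such an estimator on the Cramér–Lundberg (CL) model. The weight of the transactions ahead of a given one grows linearly and drops by one unit at each block, so that the confirmation time is a time to ruin. They derive this model from the batch-service queue, validate it on data, and use it to select a fee. In their analysis, the fees of all other users are an input.

If an estimator is widely adopted, those fees become its output. Quoting zero to everybody then fails, because any user can overtake the entire mempool by adding a tiny amount. We call an estimator *self-enforcing* if accepting the quote is optimal whenever all others accept theirs. This paper determines, in heavy traffic, the lowest fee that such an estimator can sustain.

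Let $1-\varepsilon$ be the load. Delay costs are linear, with a fixed distribution on a compact subset of $(0,\infty)$ and harmonic mean $\theta_*$. The contribution has three parts.

**A floor under every equilibrium.** In any stationary equilibrium, all but a vanishing fraction of the users pay at least $(1-o(1))\,\theta_*\varepsilon^{-1}\log(1/\varepsilon)$. The mempool may be hidden, visible, or observed with noise or delay.

**An estimator that reaches the floor.** We construct an exactly self-enforcing estimator under which nobody pays more than $(1+o(1))\,\theta_*\varepsilon^{-1}\log(1/\varepsilon)$. It sees the mempool and the delay costs, while users see only their own delay cost and quote.

**The role of information in fee revenue.** Uninformed users pay fees of order $\varepsilon^{-2}$. Private advice can therefore remove all but a fraction $O(\varepsilon\log(1/\varepsilon))$ of the miners' fee income, with no change to the protocol or to the mean confirmation time. It cannot remove more, in order of magnitude.

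*Organisation of this section.* Section 1.1 discusses earlier work, Section 1.2 explains the mechanism behind the result, and Section 1.3 outlines the paper.

### 1.1 Relation to the established literature

The CL description of the mempool goes back to Koops (2018). Bidding for priority in an unobserved queue was analysed by Glazer and Hassin (1986) and Hassin (1995). Huberman, Leshno and Moallemi (2021) carried this theory over to Bitcoin and obtained the equilibrium fees of heterogeneous users who do not observe the mempool. Seo and Kim (2026) extend their analysis to general block times. Kamada and Noda (2025) treat the opposite extreme, in which users see the whole mempool, and assume identical users. Each of these equilibrium analyses fixes what users know. To our knowledge, no earlier work minimises the fee over all information structures.

Self-enforcing estimators are the Bayes correlated equilibria of Bergemann and Morris (2016), adapted to a stationary flow of users. The work closest to ours is that of Bergemann, Brooks and Morris (2017), who find the minimum revenue of a static first-price auction over all information structures. We take two ideas from them. One is to obtain a lower bound from deviations that raise a range of bids to a common level. The other is to draw losing bids from a fixed distribution truncated at the winning bid. In a mempool, a transaction that loses stays and competes for later blocks, and our bound and construction both depend on controlling this backlog.

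Information design has also been studied in queues where customers decide whether to join (Lingenbrink and Iyer, 2019) or when to join (Hirsch and Tang, 2025).

### 1.2 Why low fees can be sustained

The following heuristic is not used in the proofs. The estimator secretly picks a low score and places everybody close to it, with higher scores meaning higher fees. It continues until the mempool holds $N$ blocks of weight, where $1\ll N\ll1/\varepsilon$. This takes about $N^2$ time units, during which confirmations are comparatively fast. It then replaces the backlog by transactions with randomly scattered lower scores, and moves on to high scores. The scattered weight, about $N$, is stuck for a time of about $N/\varepsilon$.

A user with a low quote cannot tell which of these two groups they are in. If the secret score has an exponential density, raising one's score by $h$ saves an expected time of about $h\cdot N\cdot(N/\varepsilon)/N^2=h/\varepsilon$. A price of $1/\varepsilon$ per unit of score therefore deters a user with unit delay cost. The exponential density has to grow from order $\varepsilon$ to order 1, which takes $\log(1/\varepsilon)$ units of score.

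### 1.3 Paper overview

Section 2 introduces the model and Section 3 states the results. We prove the lower bound in Section 4 and construct the estimator in Section 5. Section 6 concludes.

## 2 The Cramér–Lundberg model with strategic users

Blocks are found at the points of a unit-rate Poisson process with respect to a filtration $(\mathcal F_t)_{t\in\mathbb R}$. Transactions arrive as a fluid at rate $c\in[1/2,1)$. We write
$$\varepsilon=1-c,\qquad L=\log(1/\varepsilon).$$
Each user submits on arrival, with a fee $b\ge0$ that cannot be changed. A block removes up to one unit of weight, in decreasing order of fee and in order of arrival among equal fees.

A single transaction has negligible weight. It is confirmed by the first block that finds a weight strictly less than 1 ahead of it. Let $T_t(b)$ be the confirmation time of a transaction sent at time $t$ with fee $b$. It is nonincreasing in $b$. Let $Y_t$ be the total pending weight and $Y_t(b)$ the pending weight with fee above $b$. We take the stationary version of $Y$, which does not depend on the fees.

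A user of *type* $\theta$ incurs the cost $b+\theta T_t(b)$. Types have a fixed distribution $F$, whose support has minimum $\underline\theta>0$ and maximum $\overline\theta<\infty$. Their harmonic mean is
$$\theta_*=\Big(\int\theta^{-1}F(d\theta)\Big)^{-1}.$$
The letter $C$ denotes constants that depend only on $F$ and may change from line to line.

**Definition 2.1 (Self-enforcing estimator).** An *estimator* is a progressively measurable process $(\mu_t)$ of probability measures on pairs (type, fee), with first marginal $F$, that is jointly stationary with the blocks. The users arriving at time $t$ have types and fees distributed according to $\mu_t$. Given the whole process, let $(\theta,\phi)$ be drawn from $\mu_0$. The estimator is *self-enforcing* if $\mathbb E[\phi]<\infty$ and, for every measurable function $\delta=\delta(\theta,\phi)\ge0$,
$$\mathbb E[\phi+\theta T_0(\phi)]\le\mathbb E[\delta+\theta T_0(\delta)].\tag{2.1}$$

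**Remark 2.2 (All stationary equilibria are covered).** Suppose that users receive arbitrary information about the past and present, and play a stationary equilibrium. They know at least their own type and the fee they are about to pay, so every deviation in (2.1) is available to them. The resulting flow of types and fees is therefore a self-enforcing estimator.

We need a few properties of the CL model. For $y\ge0$, let $u(y)$ be the mean confirmation time of a transaction that has weight $y$ ahead of it and is overtaken by all later arrivals. Put $u(y)=0$ for $y<0$. Let $W(x)$ be the stationary mean confirmation time when the weight ahead arrives at a constant rate $x<1$.

**Lemma 2.3 (Mean confirmation times).**

(a) *If the weight ahead is $y\ge0$ and arrives at rate at most $x<1$, the conditional mean confirmation time is at most $(y+1)/(1-x)$. Moreover, $u(y)\ge y/\varepsilon$.*

(b) *For $y\in\mathbb R$ and $d\ge0$,*
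$$u(y)-u(y-d)\le\frac{2d}{c\varepsilon}+\frac1\varepsilon\mathbf 1\{0\le y<d\}.$$

(c) *As $x\to1$, $W(x)\sim\frac12(1-x)^{-2}$. For all $x\in(0,1)$, $0\le W'(x)\le C(1-x)^{-3}$.*

*Proof.* Part (a) follows from Wald's identity, since the undershoot at ruin lies in $[0,1]$.

For (b), start at $y\ge0$ and distinguish whether a block is found before time $d/c$. Monotonicity gives $u(y)\ge e^{-d/c}u(y+d)+(1-e^{-d/c})u(y-1)$. Hence, by (a),
$$u(y+d)-u(y)\le\frac dc\big(u(y+d)-u(y-1)\big)\le\frac{d(d+2)}{c\varepsilon}.$$
Subdividing shows that $u$ is $2/(c\varepsilon)$-Lipschitz on $[0,\infty)$. Its jump at 0 is at most $1/\varepsilon$.

For (c), let $\rho=\rho(x)>0$ solve $x\rho=1-e^{-\rho}$. Balancing up- and down-crossings shows that the stationary weight ahead is exponential with rate $\rho$. Little's law gives $\int_0^xW=1/\rho(x)$. As $W$ is monotone, differentiation yields
$$W=\big(1-(1+\rho)e^{-\rho}\big)^{-1},\qquad W'=\rho^3e^{-\rho}W^3,$$
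in agreement with Huberman et al. (2021). Finally, $\rho\sim2(1-x)$ as $x\to1$, and $W'\to0$ as $x\to0$. ∎

Our benchmark is the equilibrium of uninformed users in Huberman et al. (2021). There, users are ranked by type. If $\theta(x)$ is the type with inflow $x$ ahead of it, that type pays $\int_x^c\theta(s)W'(s)\,ds$. By Lemma 2.3(c), the mean fee is
$$\frac1c\int_0^cx\,\theta(x)W'(x)\,dx\sim\frac{\underline\theta}{2\varepsilon^2}.\tag{2.2}$$

## 3 Limiting results for the lowest fee

**Theorem 3.1 (The fee floor).** *For every self-enforcing estimator and every $\gamma\in(0,1]$,*
$$\mathbb E\Big[\exp\big(-(1+\gamma)^4\varepsilon\phi/\theta_*\big)\Big]\le\frac{C\varepsilon}{\gamma^4}.\tag{3.1}$$
*In particular, if $L\ge1$,*
$$\mathbb P\Big(\phi\le\theta_*\frac{L-5\log L}{\varepsilon}\Big)\le\frac CL.\tag{3.2}$$

The proof is given in Section 4.

**Theorem 3.2 (Reaching the floor).** *For all sufficiently small $\varepsilon$, there is a self-enforcing estimator with*
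$$\phi\le\theta_*\frac{L+C\log L}{\varepsilon}\quad\text{almost surely}.$$
*There is also one whose quotes do not depend on the types and which satisfies this bound with $\overline\theta$ in place of $\theta_*$.*

The proof is given in Section 5. Together, the two theorems yield the main result.

**Theorem 3.3 (The lowest self-enforcing fee).** *For fixed $F$, as $\varepsilon\to0$, the infimum of $\mathbb E[\phi]$ over all self-enforcing estimators equals*
$$\frac{\theta_*}{\varepsilon}\Big(\log\frac1\varepsilon+O\Big(\log\log\frac1\varepsilon\Big)\Big).$$

**Remark 3.4 (Total cost).** By Little's law, the mean confirmation time is $\mathbb E[Y_0]/c\sim1/(2\varepsilon)$ under every estimator. The mean delay cost is thus $O(1/\varepsilon)$, and Theorem 3.3 also holds for the sum of fee and delay cost.

In the proofs we choose the unit of money so that $\theta_*=1$.

## 4 The fee floor

### 4.1 Proof overview

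Fix a self-enforcing estimator and a level $b\in\mathbb R$. A block at time $t$ *clears* level $b$ if $Y_{t-}(b)<1$. Every other block is filled entirely by fees above $b$. Let $\sigma_t(b)$ be the last clearing time up to and including $t$, and call the interval between consecutive clearings a *cycle*. Define
$$D(b)=\mathbb E\big[Y_{\sigma_0(b)}\big],\qquad m(b)=c\,\mathbb E\big[\theta^{-1}\mathbf 1\{\phi\le b\}\big].$$
Thus $D(b)$ is the mean weight left behind by the last clearing. Both functions vanish for $b<0$, and $D(b)\le\mathbb E[Y_0]$.

Suppressing $b$ in the notation, let $J_t$ be the weight with fee at most $b$ that arrived after $\sigma_t(b)$, and put
$$M_t=Y_t(b),\qquad X_t=M_t+J_t=Y_t-Y_{\sigma_t(b)},\qquad\chi_t=\mathbf 1\{M_t<1\}.$$
The process $X$ grows at rate $c$, is reset to 0 by a clearing block, and drops by 1 at any other block. We omit the time index when it is 0. For $H\ge1$, let
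$$Q_H=\mathbb E\big[\chi\,(X-1-H)_+^2\big].$$

We use three lemmas. Only the first involves incentives.

**Lemma 4.1 (Rounding a fee upwards).** *For $h>0$ and $b\ge-h$,*
$$\mathbb E\big[M_{\sigma_0(b+h)}\big]\le\int_0^h\big(m(b+s)-m(b)\big)\,ds.$$

**Lemma 4.2 (Low fees leave a backlog).** *For $H\ge1$,*
$$Q_H\le2\varepsilon\big(1+CH^{-1/2}\big)D(b)-m(b)+C\varepsilon H.$$

**Lemma 4.3 (Growth of the backlog across levels).** *For $h,\gamma>0$ and $H\ge1$,*
$$D(b+h)-D(b)\le\frac{1+\gamma}{\gamma}\,\mathbb E\big[M_{\sigma_0(b+h)}\big]+\frac{\gamma}{2\varepsilon}Q_H+H+1+\frac1\gamma.$$

*Proof of Theorem 3.1.* Choose $H$ of order $\gamma^{-2}$ so that $CH^{-1/2}\le\gamma$ in Lemma 4.2. The three lemmas give, for $b\ge-h$,
$$D(b+h)\le(1+\gamma+\gamma^2)D(b)+\frac{1+\gamma}\gamma\int_0^h\big(m(b+s)-m(b)\big)ds-\frac\gamma{2\varepsilon}m(b)+\frac C{\gamma^2}.\tag{4.1}$$
Set $\lambda=(1+\gamma)^4\varepsilon$ and choose $h$ with $e^{\lambda h}=1+\gamma+\gamma^2$. Integrate (4.1) against $\lambda e^{-\lambda b}\,db$ over $[-h,\infty)$. The two terms containing $D$ are finite and cancel.

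Write $\hat m=\int\lambda e^{-\lambda b}m(b)\,db=c\,\mathbb E[\theta^{-1}e^{-\lambda\phi}]$. The integral term contributes
$$\frac{1+\gamma}\gamma\,\hat m\int_0^h(e^{\lambda s}-1)\,ds\le\frac{1+\gamma}\gamma\,\hat m\,\frac{(\gamma+\gamma^2)^2}{2\lambda}=\frac{\gamma\,\hat m}{2\varepsilon(1+\gamma)}.$$
It follows that
$$\frac{\gamma^2}{2\varepsilon(1+\gamma)}\,\hat m\le\frac C{\gamma^2},$$
which proves (3.1). Markov's inequality with $\gamma=1/L$ gives (3.2). ∎

Below we use rate conservation in the following form. Let $V$ be stationary, adapted and absolutely continuous between blocks. Let $V^+$ be the value to which it would jump if a block were found now. If $V$, $\dot V$ and $V^+$ are integrable, then
$$\mathbb E\big[\dot V+V^+-V\big]=0.\tag{4.2}$$
This follows by compensating the jumps in $\mathbb E[V_1-V_0]=0$. In our applications all three quantities are bounded by a polynomial in $Y$, which is exponentially distributed.

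### 4.2 Proof of Lemma 4.1 – Rounding a fee upwards

Take $b'>b+h$, and let every user with a quote in $B=(b,b+h]$ consider paying $b'$. A deviation may be restricted to any set of types, so (2.1) holds conditionally on $\theta$. Dividing by $\theta$ gives
$$c\,\mathbb E\big[(T_0(\phi)-T_0(b'))\mathbf 1\{\phi\in B\}\big]\le c\,\mathbb E\big[\theta^{-1}(b'-\phi)\mathbf 1\{\phi\in B\}\big].\tag{4.3}$$
By stationarity and Fubini's theorem, the left side is the mean weight of the transactions with fee in $B$ that are pending at time 0, but would already be confirmed had they individually paid $b'$.

Now consider the weight $M_{\sigma_0(b+h)}$ left above $b$ by the last clearing of $b+h$. Its fees lie in $B$, and each of its transactions would have been confirmed by then at fee $b'$. It is still pending at time 0, because all later blocks were filled by fees above $b+h$. The left side of (4.3) is therefore at least $\mathbb E[M_{\sigma_0(b+h)}]$. As $b'\downarrow b+h$, the right side tends to the stated integral. ∎

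### 4.3 Proof of Lemma 4.2 – Low fees leave a backlog

Write $D=D(b)$. For the functions $f$ used below, which satisfy $f(0)=0$, Equation (4.2) reads
$$\mathbb E\big[cf'(X)+f(X-1)-f(X)\big]=\mathbb E\big[\chi f(X-1)\big].\tag{4.4}$$
At a negative level we have $X=Y$ and $\chi=\mathbf 1\{Y<1\}$. There, the choices $f(x)=x^2$ and $f(x)=x$ give
$$1-2\varepsilon\mathbb E[Y]=\mathbb E[(1-Y)_+^2]\le\mathbb E[(1-Y)_+]=\varepsilon.$$
At level $b$ we have $\mathbb E[X]=\mathbb E[Y]-D$, so $f(x)=x^2$ gives
$$\mathbb E\big[\chi(X-1)^2\big]=1-2\varepsilon\mathbb E[X]\le2\varepsilon D+\varepsilon.\tag{4.5}$$
For $f(x)=(x-H)_+^2$, Taylor's formula bounds the integrand on the left of (4.4) by $\mathbf 1\{X>H\}-2\varepsilon(X-H)$. With (4.5), this yields
$$Q_H+\mathbb P(X\le H)\le2\varepsilon D+\varepsilon(2H+1).\tag{4.6}$$

It remains to compare $\mathbb P(X\le H)$ with $m(b)$. The first marginal of $\mu_0$ is $F$ and $\theta_*=1$, so
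$$m(b)\le\mathbb P(X\le H)+\underline\theta^{-1}\,\mathbb E\big[\dot J\,\mathbf 1\{X>H\}\big].\tag{4.7}$$
Let $\nu=\mathbb E[\chi]$ be the rate of cycles. Each cycle starts with a stretch of mean length at least $1-e^{-1}$ on which $X\le1$. Hence $\nu\le2\,\mathbb P(X\le1)$. By (4.6) with $H=1$ and by (4.5), both $\nu$ and $\mathbb E[\chi X^2]$ are at most $C\varepsilon(D+1)$.

Within a cycle, $X+1$ is a nonnegative supermartingale started at 1, if we let it drop by 1 at the final block as well. The cycles in which $X$ exceeds $H$ therefore occur at rate at most $\nu/H$. The total increase of $J$ over a cycle is at most the value of $X$ just before the final block. The Cauchy–Schwarz inequality, applied to the sum over cycles, now gives
$$\mathbb E\big[\dot J\,\mathbf 1\{X>H\}\big]\le\Big(\frac\nu H\,\mathbb E[\chi X^2]\Big)^{1/2}\le\frac{C\varepsilon(D+1)}{\sqrt H}.$$
Combining this with (4.6) and (4.7) proves the lemma. ∎

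### 4.4 Proof of Lemma 4.3 – Growth of the backlog across levels

Define
$$U_t=M_t-\gamma J_t+\gamma(H+1)+1,\qquad I_t=\sup_{\sigma_t(b)\le s\le t}(-U_s)_+,$$
and note that $I_t\le\gamma J_t\le\gamma Y_t$. We apply (4.2) to $v(U,I)$, where $v(y,i)=iy+i^2/2$ is a function of the type introduced by Azéma and Yor (1979).

Between blocks, $I$ increases only when $U+I=0$, so $\dot v=I\dot U\le cI$.

The function $i\mapsto v(y,i)$ is minimised at $i=-y$. At a block that does not clear $b$, the new value therefore satisfies
$$v\big(U-1,\max\{I,1-U\}\big)\le v(U-1,I)=v(U,I)-I.$$
At a clearing block, the new value is
$$0\le v(U-1,I)+\tfrac12(1-U)_+^2.$$
Since $1-U\le\gamma(X-1-H)$, Equation (4.2) gives
$$\varepsilon\,\mathbb E[I]\le\tfrac12\gamma^2Q_H.\tag{4.8}$$

A block that clears $b$ also clears $b+h$, so $s=\sigma_0(b+h)$ lies in $[\sigma_0(b),0]$. Thus $-U_s\le I_0$, and
$$Y_s-Y_{\sigma_0(b)}=X_s=\frac{1+\gamma}\gamma M_s+H+1+\frac{1-U_s}\gamma\le\frac{1+\gamma}\gamma M_s+H+1+\frac{1+I_0}\gamma.$$
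Take expectations and use (4.8). ∎

## 5 An estimator that reaches the floor

Throughout this section, $\varepsilon$ is sufficiently small in terms of $F$.

### 5.1 Construction

The estimator gives each user a *score* $r$ and quotes the fee $\beta(r)$. The increasing bijection $\beta:[-\infty,\infty)\to[0,\infty)$ is chosen in Section 5.2 and does not affect confirmation times. Put
$$\ell=2\log L,\qquad N=\Big\lceil\frac1{\varepsilon L^2}\Big\rceil,\qquad\kappa(r)=\min\{1,e^{(r+L)/2}\},\qquad w_j=\varepsilon^{j/2}\quad(0\le j\le5).$$

**Windows.** A *window* has a top $R$, a width $w\le1$ and a shape $a\in[\varepsilon,1]$. For each user sent to it, the estimator draws $x$ uniformly from $(0,c)$ and assigns the score $R-z(x)$, where
$$z(x)=w\sqrt a\,\big[(c+a-x)^{-1/2}-(c+a)^{-1/2}\big]\in(0,w).$$
If everybody is sent to the window, the inflow ahead of this user is $x$, and the inflow per unit of score is
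$$f(x)=\frac1{z'(x)}=\frac{2(c+a-x)^{3/2}}{w\sqrt a}.\tag{5.1}$$
A window is *standard* if $a=\varepsilon$.

**Rounds.** The estimator runs in independent rounds, each of which starts and ends with an empty mempool. Call a block *emptying* if it finds total weight less than 1.

A *plain round* sends everybody to one standard window until the first emptying block. Let $\tau_0$ be its mean duration.

A *transfer round* has a base $R\le-2$, a size $n$, and a set of scores above $R$ that we call its *shelter*. There are two kinds:

- In a *large* round, $n=N$ and the shelter is the window with top $R+1/L$, width $1/L$ and shape $1/N$.
- In a *small* round, $n=1$ and the shelter is the single score $R+2$.

A transfer round has three phases.

1. Everybody is sent to the shelter until the total pending weight first equals $n$.
2. A user of type $\theta$ is *diverted* with probability $\underline\theta/\theta$ in a large round, and with probability 1 in a small round. A diverted user gets the score $R$ minus an independent standard exponential variable. Other users are sent to the shelter. The phase ends with the first block that finds weight less than 1 in the shelter.
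3. If that block was not emptying, everybody is sent to one standard window of width 1 until the next emptying block. The top of this window is drawn uniformly from $[-1,0]$.

The diverted fraction in phase 2 is $p=\underline\theta$ in a large round and $p=1$ in a small one. Let $\tau_n$ be the mean duration of phase 1.

**Choice of round.** Each round is drawn with probability proportional to the following finite measure.

- Large rounds have base intensity $e^R\psi_{\rm lg}(R)\,dR$, where $\psi_{\rm lg}=(c\tau_N)^{-1}\mathbf 1_{[-L,-\ell]}$.
- Small rounds have base intensity $e^R\psi_{\rm sm}(R)\,dR$, where $\psi_{\rm sm}=\mathbf 1_{[1-L,\,2-L]}+\varepsilon\kappa\,\mathbf 1_{(-\infty,-2]}$.
- For $0\le j\le5$, plain rounds of width $w_j$ have top intensity
$$\tau_0^{-1}\psi_j(R)\,\big[e^R\mathbf 1\{R<0\}\,dR+w_j\sqrt\varepsilon\,\delta_0(dR)\big].\tag{5.2}$$
Here $\delta_0$ is the unit mass at 0, $\psi_0=2\cdot\mathbf 1_{[-\ell,\infty)}$, and $\psi_j=w_j\kappa/L$ for $j\ge1$.

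Rounds have finite mean duration, and the estimator is the stationary version of this regenerative process. Large rounds implement the idea of Section 1.2. The other rounds cover the two ends of the score range and deter users from lowering their fee.

### 5.2 Proof overview

We integrate expectations per round against the unnormalised measure above. Let $g_\theta(r)\,F(d\theta)\,dr$ be the resulting weight of users with type $\theta$ and score $r$. Let $G_\theta(r,r')\,F(d\theta)\,dr$ be the total confirmation time that these users would save by individually switching to the score $r'$. Both densities are defined pointwise by integrating over the location of the round. Every group of users contributes to $G_\theta(r,r')$ with the sign of $r'-r$.

Almost all assigned scores are negative. By the renewal–reward theorem and Fubini's theorem, the estimator is self-enforcing if
$$\theta\,G_\theta(r,r')\le g_\theta(r)\big(\beta(r')-\beta(r)\big)\qquad\text{for all }\theta,\ r<0,\ r'\in[-\infty,\infty).\tag{5.3}$$

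**Lemma 5.1 (Density of the scores).** *For $r<0$, we have $e^{r-1/L}\le g_\theta(r)\le Ce^r$.*

**Lemma 5.2 (Gain from a higher score).** *There is a constant $C_0$, depending only on $F$, such that for $r<0$ and $r'>r$,*
$$\theta\,G_\theta(r,r')\le\frac{e^r}\varepsilon\int_r^{r'}k(s)\,ds,\qquad k(s)=\begin{cases}1+C_0/L,&4-L<s<-\ell-1,\\ C_0\,\kappa(s),&\text{otherwise.}\end{cases}$$

**Lemma 5.3 (Loss from a lower score).** *For $r<0$ and $h\in(0,\infty]$,*
$$-G_\theta(r,r-h)\ge\varepsilon^{-5/4}\,e^r\kappa(r)\min\{h,L\}.$$

*Proof of Theorem 3.2.* Define
$$\beta(r)=\frac{e^{1/L}}\varepsilon\int_{-\infty}^rk(s)\,ds.$$
For $r'>r$, Equation (5.3) follows from Lemmas 5.1 and 5.2.

For $r'=r-h$, note that $k\le C\kappa$, that $\kappa$ is nondecreasing, and that $\int_{-\infty}^r\kappa\le(L+2)\kappa(r)$ when $r\le0$. Therefore
$$g_\theta(r)\big(\beta(r)-\beta(r-h)\big)\le C\varepsilon^{-1}e^r\kappa(r)\min\{h,L\}.$$
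By Lemma 5.3, the loss of time exceeds this by a factor that tends to infinity. Hence (5.3) holds for small $\varepsilon$. No quote exceeds
$$\beta(0)\le\frac{e^{1/L}}\varepsilon\big(6C_0+(L+C_0)+C_0(\ell+1)\big)\le\frac{L+C\log L}\varepsilon.$$

For the second statement, use the construction for a population consisting only of type $\overline\theta$. Lower types gain less from raising their fee. They do not lower it either, because the factor just mentioned eventually exceeds $\overline\theta/\underline\theta$. ∎

### 5.3 Proof of Lemma 5.1 – Density of the scores

We first bound the durations of the phases. Pending weight with inflow $x$ has the generator $\mathcal A_xq(y)=xq'(y)+q((y-1)_+)-q(y)$. Direct calculation gives
$$\mathcal A_x[y^2]\le1-2(1-x)y,\qquad\mathcal A_x[(y+1)^2]\ge1-2(1-x)(y+1).\tag{5.4}$$
Take $x=c$ and note that $2\varepsilon(n+1)\le1/2$. Dynkin's formula gives
$$n^2\le\tau_n\le2(n+1)^2.\tag{5.5}$$
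The upper bound also holds for the mean remaining duration of phase 1 from any state.

Let $\zeta$ be the duration of phase 2, let $Z$ be its number of blocks, and let $S=pc\zeta$ be the diverted weight. The phase ends at the ruin time of a CL process with initial level $n$ and slope $(1-p)c$. Thus $n+(1-p)c\zeta-Z\ge-1$, and so $S\le n+1+\zeta-Z$. Wald's identities give $\mathbb E[(\zeta-Z)^2]=\mathbb E[\zeta]\le Cn$, whence
$$\mathbb E[S^2]^{1/2}\le n+C\sqrt n.\tag{5.6}$$
By Lemma 2.3(a), phase 3 has mean duration at most $Cn/\varepsilon$. Large rounds have total intensity at most $2/(LN)^2$, and small rounds at most $C\varepsilon$. The total time spent in phase 3 is therefore at most
$$\frac{C}{L^2N\varepsilon}+C\le C.\tag{5.7}$$

*Lower bound.* In plain rounds of width $w_j$, the users with $x\le1/2$ alone have density at least
$$\tfrac12e^r\psi_j(r)\qquad(r<0).\tag{5.8}$$
Indeed, if $-r>z(1/2)$, this is supplied by the continuous part of (5.2), since $\psi_j$ is nondecreasing. Otherwise, by (5.1), the point mass supplies $2\psi_j(0)(1-x)^{3/2}\ge\psi_j(0)/2$, where $z(x)=-r$. Taking $j=0$ settles the range $-\ell\le r<0$.

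For $1-L<r<-\ell$, consider phase 1 of large rounds. It carries a weight $c\tau_N$ per round, and a score $r$ comes from bases in $[r-1/L,r]$. This gives density at least $e^{r-1/L}$.

For $r\le1-L$, consider small rounds with base in $[1-L,2-L]$. Their phase 2 lasts exactly two blocks, so $\mathbb E[S]=2c\ge1$. Their diverted users give density at least $e^r$.

*Upper bound.* Windows and shelters contribute at most $Ce^r$, by (5.2) and (5.5)–(5.7). In particular, by (5.1), each point mass contributes at most $2\psi_j(0)$, and only when $r>-1$. For either kind of transfer round, with $\psi=\psi_{\rm lg}$ or $\psi_{\rm sm}$, diverted users contribute at most $Ce^r\,\mathbb E[S]\int\psi$. This is at most $Ce^rL/N$ for large rounds and at most $Ce^r(1+\varepsilon L)$ for small rounds. ∎

### 5.4 Proof of Lemma 5.2 – Gain from a higher score

Put $h=r'-r$. Users in the shelter of a small round are confirmed by the next block and gain nothing. We treat users in windows and diverted users in turn.

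**Users in windows.** Consider a stretch during which one window is in use: a plain round, phases 1 and 2 of a large round, or a phase 3. Let $t$ be its mean duration. Let $V(x)$ be the expected integral over the stretch of the confirmation time at position $x$ in the window. It is nondecreasing in $x$ and does not depend on the location of the window. We claim that
$$V(x)\le Ct\,(c+a-x)^{-2}.\tag{5.9}$$

The weight ahead of position $x$ starts at zero. It arrives at rate at most $x$ until the stretch ends, and by then the transaction is confirmed. By the first inequality in (5.4) and Dynkin's formula, the expected integral of this weight is at most $t/(2(1-x))$. Lemma 2.3(a) then gives $V(x)\le2t/(1-x)^2$, which is (5.9) for a standard window.

In a large round, we can also bound the confirmation time by the remaining duration of phases 1 and 2. By (5.5) and (5.6), this gives $V(x)\le CtN^2$. The two bounds together give (5.9) with $a=1/N$.

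Since $f$ is decreasing, the positions from which a rise of $h$ passes a given position $x$ have measure at most $hf(x)$. Set $V(0-)=0$. The total gain in the stretch is then at most
$$h\int_{[0,c]}f\,dV=h\Big(f(c)V(c)+\int_0^cV|f'|\,dx\Big)\le\frac{Cth}{wa},$$
by (5.1) and (5.9). Suppose that the time spent in stretches of this kind with top in $dR$ is at most $e^R\psi(R)\,dR$, with $\psi$ nondecreasing. Their contribution to $\theta G_\theta(r,r')$ is then at most
$$Ce^r\,\frac{\psi(r+1)\,h}{wa}.\tag{5.10}$$

The point masses in (5.2) obey the same bound. In a plain round, $V=\tau_0W$ by the renewal–reward theorem. By Lemma 2.3(c), a user at position $x$ gains on average at most
$$h\sup_{x'\le x}W'(x')f(x')\le\frac{Ch}{w_j\sqrt\varepsilon\,(1-x)^{3/2}}.$$
These users have density $2\psi_j(0)(1-x)^{3/2}$ and score $r>-1$, so (5.10) covers them.

We now insert the intensities in (5.10).

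- Shelters of large rounds contribute at most $Ce^rh\,\kappa(r)LN\le Ce^rh\,\kappa(r)/(\varepsilon L)$.
- Plain rounds with $j\ge1$ contribute at most $Ce^rh\,\kappa(r)/(\varepsilon L)$.
- Plain rounds with $j=0$ and, by (5.7), all third phases contribute at most $Ce^rh\,\mathbf 1\{r\ge-\ell-1\}/\varepsilon$.

Both $\kappa$ and the indicator are nondecreasing. All windows together therefore contribute at most
$$\frac{Ce^r}\varepsilon\int_r^{r'}\Big(\frac{\kappa(s)}L+\mathbf 1\{s\ge-\ell-1\}\Big)ds.\tag{5.11}$$

**Diverted users.** Fix a transfer round with base $R$. Let $\Delta(\xi)$ be the expected total time that its diverted users would save by individually using the score $R+\xi$ instead of the score $-\infty$. This function is nondecreasing, does not depend on $R$, and is constant on $(2,\infty)$. We claim that
$$\Delta(\infty)\le\big(1+Cn^{-1/2}+C\varepsilon\big)\frac{n^2}\varepsilon,\qquad\Delta(\xi)\le Ce^\xi\,\frac{n^2}\varepsilon.\tag{5.12}$$

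Let $Y^*+1$ be the total weight found by the last block of phase 2. No diverted weight is confirmed before that block, so $S-1\le Y^*<S$. For $\xi<0$, a transaction with score $R+\xi$ has weight $Y^*+1-e^\xi S$ ahead of it at that block, and all of phase 3 overtakes it. Its mean remaining confirmation time is thus $u(Y^*-e^\xi S)$. In particular,
$$\Delta(\infty)\le\mathbb E\big[S\big(\zeta+u(Y^*)\big)\big]\le C\,\mathbb E[S^2]+\frac{\mathbb E[S(S+1)]}\varepsilon.$$
With (5.6), this proves the first bound in (5.12), and hence the second when $e^\xi>1/2$.

For $e^\xi\le1/2$, Lemma 2.3(b) gives
$$\Delta(\xi)\le\frac{2e^\xi}{c\varepsilon}\mathbb E[S^2]+\frac1\varepsilon\mathbb E\big[S\,\mathbf 1\{0\le Y^*<e^\xi S\}\big].$$
On the event in the last term, $S-1<S/2$, so $S<2$. Some block in the first $2/(pc)$ time units of phase 2 must then find the total weight in $[1,1+2e^\xi]$. Between consecutive blocks, the total weight spends a time of at most $2e^\xi/c$ in this interval. The expected number of such blocks is therefore at most $Ce^\xi$, which completes the proof of (5.12).

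In a large round, type $\theta$ makes up the share $\theta^{-1}F(d\theta)$ of the diverted weight. This cancels the factor $\theta$ in $\theta G_\theta$, and is the reason why the harmonic mean appears. With $\psi=\psi_{\rm lg}$, the contribution to $\theta G_\theta(r,r')$ is
$$\int_r^\infty e^R\psi(R)\,e^{r-R}\big[\Delta(r'-R)-\Delta(r-R)\big]dR\le e^r\int_r^{r'}\Big(\int\psi(s-\xi)\,d\Delta(\xi)\Big)ds.\tag{5.13}$$
For small rounds, the same bound holds with $\psi=\psi_{\rm sm}$ and an extra factor $\overline\theta$.

It remains to bound the inner integral in (5.13) for almost every $s$.

- For $\psi_{\rm lg}$, it is at most $\Delta(s+L)/(c\tau_N)$. By (5.5) and (5.12), this is at most $\varepsilon^{-1}\min\{1+C/L,\ Ce^{s+L}\}$.
- For the first term of $\psi_{\rm sm}$, it vanishes when $s>4-L$. Otherwise it is at most $Ce^{s+L}/\varepsilon\le C\kappa(s)/\varepsilon$.
- For the second term of $\psi_{\rm sm}$, use $\kappa(s-\xi)\le\kappa(s)(1+e^{-\xi/2})$ and (5.12). The integral is at most $C\kappa(s)$.

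Adding these bounds to (5.11) proves the lemma. ∎

### 5.5 Proof of Lemma 5.3 – Loss from a lower score

Nobody is confirmed sooner after lowering their score, so it suffices to find one group that loses enough.

Suppose first that $h\ge w_5$. Let $j\ge1$ be the least index with $w_j\le h$. Then $\min\{h,L\}\le Lw_j/\sqrt\varepsilon$. In a plain round of width $w_j$, a user who lowers their score by $h$ falls below the entire window. For users with $x\le1/2$, the mean loss is at least $W(c)-W(1/2)\ge1/(4\varepsilon^2)$. By (5.8),
$$-G_\theta(r,r-h)\ge\frac{e^r\kappa(r)\,w_j}{8L\varepsilon^2}\ge\frac{\varepsilon^{-3/2}}{8L^2}\,e^r\kappa(r)\min\{h,L\},$$
which is enough for small $\varepsilon$.

Suppose next that $h<w_5=\varepsilon^{5/2}$, and consider small rounds with base $r-2$. At the end of phase 1, exactly one unit of weight is pending at score $r$. The next block confirms all of it. Any of these users who had chosen a lower score would miss that block, and lose on average at least one time unit. Hence
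$$-G_\theta(r,r-h)\ge\varepsilon\,\kappa(r-2)\,e^{r-2}\ge e^{-3}\varepsilon\,e^r\kappa(r)\ge\varepsilon^{-5/4}e^r\kappa(r)\,h.\qquad∎$$

**Remark 5.4 (Exactly filled blocks).** The last step uses the fact that a fluid can fill a block exactly. It serves only to deter reductions of the score by less than $w_5$, which save a fee of order at most $\varepsilon^{3/2}$.

## 6 Conclusion

We studied fee selection in the CL model when all users follow the same estimator and each remains free to overwrite it. The results concern stationary equilibria with fixed fees and linear delay costs bounded away from zero and infinity.

Firstly, congestion guarantees miners a mean fee of $(1-o(1))\,\theta_*\varepsilon^{-1}\log(1/\varepsilon)$, whatever users know about the mempool and however their wallets correlate their quotes.

Secondly, this guarantee is sharp, including its constant. The quadratic growth in Equation (2.2) thus depends on what users are assumed to know, and not on congestion alone.

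The construction has clear limits. It requires users to rely on their quote without inspecting the mempool or recent blocks. It is also asymptotic, and we make no claim about its savings at the loads seen in practice. We do not determine the lowest fee when delay costs can be arbitrarily close to zero, nor the sharp constant when heterogeneous users must be induced to report their types.
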